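# Six Samples and an Eighth Root: The Sylvester Graphical Model with a Free Diagonal

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper measures the cost of an unknown diagonal in the Sylvester graphical model. The SyGlasso algorithm (Wang et al., 2020) fits one diagonal parameter to each entry of the data tensor, while its theory takes these parameters as known. We leave them free in a bounded interval. The source is white, subgaussian and locally dependent, with unknown law. The graphs have bounded degree and weak, nonpositive weights. For tensors with equal side lengths and edge budgets, and $n$ fibers per mode, we prove that five samples do not identify the edge weights, however large the tensor is. With six samples the minimax error per edge is $n^{-1/8+o(1)}$, and it remains so with $o(\log n)$ samples. If the diagonal is known, one sample attains $n^{-1/2+o(1)}$. For sources with independent entries we prove a lower bound of order $n^{-1/4}$ at every fixed sample size. The lower bounds use non-Gaussian sources, and the matching estimator is an exhaustive search.

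## 1 Introduction

In a Kronecker-structured graphical model, each edge of a factor graph is repeated along many fibers of the data tensor. Very few samples can therefore suffice. For the Kronecker sum model of Kalaitzis et al. (2013), Greenewald et al. (2019) showed that $N$ samples with $n$ fibers per mode act much like $Nn$ samples.

Wang et al. (2020) introduced the Sylvester model, in which the data solve a Sylvester equation driven by a white source. Their SyGlasso algorithm collects the diagonals of the factors in a tensor $\mathcal W$ and updates every entry of $\mathcal W$ separately. Their experiments use $N=1$, $5$ and $10$. Their theorems, in contrast, take $\mathcal W$ as given and let $N\to\infty$. They ask whether the assumption on the diagonal can be relaxed, and whether the rate of Greenewald et al. can be reached. We show that, at fixed $N$, these two improvements are incompatible.

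**Earlier work:** Wang and Hero (2021) estimate the diagonal factor by factor, and their statistical guarantee also needs a growing $N$. See Wang et al. (2022) for a survey. Rayas et al. (2022) learn a general sparse square root of an $m\times m$ precision matrix under incoherence, with entrywise error of order $\sqrt{\log m/N}$. We know of no published lower bound for the Sylvester model, and of no guarantee for a free diagonal at fixed $N$.

The entries of $\mathcal W$ are incidental parameters in the sense of Neyman and Scott (1948). Bonhomme (2012) and Bonhomme et al. (2024) remove such parameters, exactly or approximately, when the likelihood is specified. Here it is not. Fourth-root rates are known to arise from degenerate moment conditions (Dovonon and Renault, 2013).

**The cost of a free diagonal:** Suppose that the source is locally dependent, and that the couplings are weak, nonpositive and of bounded degree. For balanced tensors, we obtain the following minimax root mean squared errors per edge.

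| Diagonal | Sample size | Error |
|---|---|---|
| free | $N\le5$ | of order $1$ |
| free | $6\le N=o(\log n)$ | $n^{-1/8+o(1)}$ |
| free | $N\ge C\log^2n$ | at most $n^{-1/2+o(1)}$ |
| known | $N\ge1$ | at most $n^{-1/2+o(1)}$ |

If triples of source entries may be dependent, two samples do not even identify the graph. For independent source entries we prove a lower bound of order $n^{-1/4}$ at fixed $N$. This last bound also holds in the original additive model, for matrices with a fixed even number of rows.

The lower bounds use priors with matching moments (Lepski et al., 1999), and the link between sample size and polynomial degree goes back to Halmos (1946). The estimator compares candidates by pairwise tests, following Birgé (2006). Dagan et al. (2020) give related entropy bounds for Ising models. The new ingredients are a sextic relation that eliminates the diagonal, a sign inequality for it, and proofs that its degree and order of vanishing are optimal.

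### Notations

Tensors have size $m_1\times\dots\times m_K$, with $m_k\ge2$. We put $m=\prod_km_k$ and $n_k=m/m_k$. The symbols $\times_k$, $\circ$ and $\oplus$ denote the mode product, the entrywise product and the Kronecker sum. We write $X,T,W\in\mathbb R^m$ for the vectorizations of $\mathcal X,\mathcal T,\mathcal W$. For matrices, $\|\cdot\|_p$, absolute values and inequalities are entrywise. For vectors, $|\cdot|$ is the Euclidean norm.

## 2 Sylvester Model with a Free Diagonal

We observe $N$ independent copies of the solution of
$$\mathcal W\circ\mathcal X+\sum_{k=1}^K\mathcal X\times_k\Psi_k^{\rm off}=\mathcal T .$$
Each $\Psi_k^{\rm off}$ is symmetric with zero diagonal, and $T$ has mean zero and identity covariance. In vector form,
$$AX=T,\qquad A=\operatorname{diag}(W)-J,\qquad J=-\bigoplus_k\Psi_k^{\rm off}.$$
We put $G=A^{-1}$ and $\Sigma=G^2=\operatorname{Cov}(X)$.

**Remark:** The generative model of Wang et al. (2020) is the *additive* case, $\mathcal W_{i_1,\dots,i_K}=\sum_k(\Psi_k)_{i_ki_k}$. Their algorithm optimizes over the larger model above. For a discretized elliptic equation, the larger model allows a potential that is not separable.

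### 2.1 Estimation of the factors

Fix $\omega>1$, $d\ge2$, $\rho>0$ and integers $1\le q_k\le dm_k/2$, and put $q=\sum_kq_k$. Let $\mathcal J$ be the set of matrices $J\ge0$ of the above form such that:

- $\Psi_k^{\rm off}$ has at most $q_k$ edges;
- each row of $J$ has at most $d$ nonzero entries and sums to at most $\rho$.

For a candidate $H\in\mathcal J$, put $Y=HX$. For sites $i\ne j$, define
$$a_0=\mathbb EX_iX_j,\quad a_1=\mathbb EY_iX_j,\quad a_2=\mathbb EX_iY_j,\quad a_3=\mathbb EY_iY_j,$$
$$b_0=\mathbb EX_i^2,\quad b_1=\mathbb EX_iY_i,\quad b_2=\mathbb EY_i^2-1,\quad D=a_1a_2-a_0a_3,$$
and
$$R_{ij}(H)=\big[b_0(a_1^2+D)-2b_1a_0a_1+b_2a_0^2\big]^2-4D(b_0a_1-b_1a_0)^2. \tag{1}$$
Appendix A shows that $R_{ij}(J)=0$ for every $W$. Each monomial of (1) is a product of six expectations. Estimating these from six different samples gives an unbiased estimate $Q_{ij}(H)$. We call it the *sextic kernel* and assign it the order $\alpha=4$. Appendix A also defines two kernels of order $\alpha=1$.

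We compare two candidates $J,H$ at pairs of sites where their difference dominates the effect of neighboring differences. Put
$$\Delta=H-J,\qquad M=\sum_{l\ge1}\big(2\omega(J+H)\big)^l,\qquad B=|\Delta|M,$$
$$\Gamma_{ij}=B_{ij}+B_{ji}+(B_{ii}+B_{jj})M_{ij},$$
$$\mathcal G(J,H)=\{(i,j):H_{ij}<J_{ij},\ \Gamma_{ij}\le64\omega\rho|\Delta_{ij}|\}.$$
Then define
$$\Lambda(J,H)^2=\sum_{\mathcal G(J,H)}|\Delta_{ij}|^{2\alpha},\qquad S(J,H)=\frac1{\Lambda(J,H)}\sum_{\mathcal G(J,H)}|\Delta_{ij}|^\alpha Q_{ij}(H),$$
with $S=0$ if the set is empty.

> **Algorithm 1**
>
> **Input:** the samples, a kernel $Q$, and the constant $c_0$ of Lemma B.6.
>
> 1. Let $\mathcal N$ consist of the members of $\mathcal J$ whose entries are multiples of $m^{-3}$.
> 2. For $J\in\mathcal N$, compute $\Phi(J)=\max_{H\in\mathcal N}\max\{S(H,J),\ c_0\Lambda(J,H)-S(J,H)\}$.
>
> **Output:** a minimizer $\hat J$ of $\Phi$, and its factors $\hat\Psi_k^{\rm off}$.

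## 3 Finite Sample Properties

We work under the following conditions, with $\sigma\ge2$ and $r\ge1$ fixed.

**(A1 – Local subgaussian source)** $\mathbb ET=0$, $\mathbb ETT^\top=I$ and $\mathbb E\exp(T_i^2/\sigma^2)\le2$. There are independent random elements such that each $T_i$ is a function of at most $r$ of them, and each of them enters at most $r$ of the $T_i$.

**(A2 – Bounded diagonal)** $\omega^{-1}\le W_i\le\omega$ for all $i$.

**(A3 – Weak sparse coupling)** $J\in\mathcal J$ and $\rho\le\rho_0(\omega)$, where $\rho_0(\omega)\le1/(8\omega)$ is the positive constant of Lemma B.6.

The case $r=1$ means independent entries, which is the noise model of Greenewald et al. (2019). Larger $r$ allows, for example, neighboring entries to share a random volatility. The sign condition in (A3) holds for discrete Laplacians. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K,d,r,\sigma,\omega,\rho$.

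Define the minimax risk
$$\mathcal R_{k,p}=\inf_{\hat\Psi}\ \sup\ \mathbb E\|\hat\Psi_k^{\rm off}-\Psi_k^{\rm off}\|_p^p,$$
where the supremum is over all $W$, $J$ and source laws satisfying (A1–A3). We prove three properties:

1. Theorem 3.1 shows that very small samples do not identify the model.
2. Theorem 3.2 limits the rate at every sample size.
3. Theorem 3.3 gives the upper bounds.

**Theorem 3.1.**

- (a) If $r\ge2$ and $N\le5$, then $\mathcal R_{k,2}\ge cq_k$.
- (b) If $r\ge3$, $N\le2$ and $m_k,q_k\ge3$, then every estimator of the edge set of $\Psi_k^{\rm off}$ has worst-case error probability at least $1/2$.

**Theorem 3.2.** Let $N\ge1$ and $p\in\{2,8\}$.

- (a) If $r\ge2$, then $\mathcal R_{k,p}\ge e^{-CN}q_kn_k^{-p/8}$.
- (b) If $r=1$, then $\mathcal R_{k,p}\ge e^{-CN}q_kn_k^{-p/4}$.
- (c) Let $r=1$, $K=2$, $m_1$ be even and $q_1\ge m_1/2$. Then $\mathcal R_{1,2}\ge e^{-CNm_1}m_2^{-1/2}$, even if $\mathcal W$ is required to be additive.

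**Theorem 3.3.** Suppose that (A1–A3) hold.

- (a) If $N\ge6$, then Algorithm 1 with the sextic kernel satisfies
$$\mathbb E\sum_kn_k\|\hat\Psi_k^{\rm off}-\Psi_k^{\rm off}\|_8^8\le Cq\log^{13}m .$$
- (b) Suppose that $W$ is known and $N\ge1$, or that $N\ge C\log^2m$. Then Algorithm 1 with the corresponding kernel of order one satisfies
$$\mathbb E\sum_kn_k\|\hat\Psi_k^{\rm off}-\Psi_k^{\rm off}\|_2^2\le Cq\log^{13}m .$$

For $r\ge2$ and fixed $N\ge6$, Theorems 3.2(a) and 3.3(a) match up to logarithms for tensors of every shape. For the Frobenius loss they give the following.

**Corollary 3.4.** Let $r\ge2$ and $K\ge2$. Suppose that all $m_k$ are equal, all $q_k$ are equal, and $n=n_k\to\infty$. Then $(\mathcal R_{k,2}/q_k)^{1/2}$ and its analogue for known $W$ behave as in the table of Section 1.

The instances behind Theorems 3.1(a) and 3.2 also meet the regularity conditions of Wang et al. (2020). They are subgaussian, with eigenvalues near one. Their graphs are matchings, so the population Hessian of the SyGlasso loss vanishes between edges and non-edges of a mode. All proofs are in Appendix B.

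## 4 Illustration

A single edge explains the numbers $6$ and $1/8$. Let
$$A=\begin{pmatrix}u&-\beta\\-\beta&v\end{pmatrix},\qquad \Sigma=A^{-2}=\begin{pmatrix}x&z\\z&y\end{pmatrix},$$
where $(u,v)$ changes from fiber to fiber. The relation $R_{12}=0$ becomes
$$\big(z^2-\beta^2\det\Sigma\,\operatorname{tr}\Sigma\big)^2=4\beta^4(\det\Sigma)^3 .$$
For the sources of Lemma B.1, $N$ samples reveal only averages of polynomials of degree at most $N$ in $\Sigma$. The displayed relation has degree six, and Lemma B.3 shows that there is no relation of lower degree.

For a weak edge, $z\approx\beta\sqrt{xy}(\sqrt x+\sqrt y)$. A polynomial relation must hold for all four choices of the square roots, so it has degree at least four in $z$. The usable signal is then of order $\beta^4$. Averaging over $n$ fibers leaves noise of order $n^{-1/2}$, and the two balance at $\beta=n^{-1/8}$.

## 5 Discussion

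Under (A1–A3) with locally dependent sources, a free diagonal raises the number of samples needed for consistency from one to six. At fixed $N\ge6$, it slows the rate from $n^{-1/2}$ to $n^{-1/8}$. The lower bounds apply to every estimator.

Several questions remain. First, for independent source entries our bounds place the optimal exponent between $1/8$ and $1/4$ at fixed $N\ge6$, and do not determine the sample threshold. We prove no lower bound for exactly Gaussian sources. There a standard deviation has an unbiased estimator, so the obstruction of Section 4 does not apply.

Second, the upper bounds use weak couplings of one sign, and Algorithm 1 takes exponential time. An efficient estimator for general couplings would be useful.

Lastly, the number of samples that restores the exponent $1/2$ lies between $c\log n$ and $C\log^2n$. We have not determined its order.

# Appendix

**A** derives the kernels used in Algorithm 1.

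**B** proves the results of Section 3.

## A Derivation of the Kernels

### A.1 The sextic kernel

Let the data follow $(W,J)$, and let $H$ be a candidate. Put $V=\operatorname{diag}(W)X-Y=T-\Delta X$. Then
$$\mathbb EVX^\top=G-\Delta\Sigma,\qquad \mathbb EVV^\top=I-\Delta G-G\Delta+\Delta\Sigma\Delta. \tag{2}$$
Write $\gamma_1=\mathbb EV_iX_j$, $\gamma_2=\mathbb EX_iV_j$ and $\nu=\mathbb EV_iV_j$. Substituting $Y=\operatorname{diag}(W)X-V$ gives
$$a_1=W_ia_0-\gamma_1,\qquad D=\gamma_1\gamma_2-a_0\nu.$$

Let $u_\pm$ be the roots of $b_0u^2-2b_1u+b_2$, and put
$$P(\xi)=b_0\xi^2-2b_1a_0\xi+b_2a_0^2=b_0(\xi-a_0u_+)(\xi-a_0u_-).$$
Expression (1) equals $P(a_1+\sqrt D)P(a_1-\sqrt D)$, which is $b_0^2\prod_\pm[(a_0u_\pm-a_1)^2-D]$. With $w_\pm=u_\pm-W_i$, this reads
$$R_{ij}(H)=b_0^2F(w_+)F(w_-),\qquad F(w)=(a_0w+\gamma_1)^2-\gamma_1\gamma_2+a_0\nu. \tag{3}$$
The numbers $w_\pm$ are the roots of
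$$b_0w^2+2w\,\mathbb EX_iV_i+\mathbb EV_i^2-1=0. \tag{4}$$
If $H=J$, then $V=T$. Hence $w=0$ solves (4), $\gamma_1=\gamma_2=G_{ij}$ and $\nu=0$. So $F(0)=0$ and $R_{ij}(J)=0$.

### A.2 Kernels of order one

If $W$ is known, take $Q_{ij}(H)=V_iV_j$, computed from one sample.

If $N\ge C\log^2m$, we instead estimate the larger root
$$u_i=b_0^{-1}(b_1+\zeta^{1/2}),\qquad \zeta=b_1^2-b_0b_2.$$
Let $L=\lceil C_1\log m\rceil$ with $C_1$ large, and let $\omega_1=4\omega^2$. A *round* uses two fresh batches of $L$ samples. Their batch means give unbiased estimates $\hat b_0$, $\hat b_1$ and $\hat\zeta=\hat b_1\hat b_1'-\hat b_0\hat b_2'$. Clip $\hat b_0$ and $\hat\zeta$ to $[\omega_1^{-1},\omega_1]$, and clip $\hat b_1$ to $[-1,1]$.

For $e\in\{-1,1/2\}$, consider the truncated series
$$x^e\approx\omega_1^e\sum_{l=0}^L\binom el(x/\omega_1-1)^l. \tag{5}$$
Replace each $l$th power by a product over $l$ different rounds. This gives estimates of $b_0^{-1}$ and $\zeta^{1/2}$. Combine them with $\hat b_1$ to form $\hat u_i$, using disjoint rounds for the three ingredients. Form $\hat u_j$ from further rounds. With one more sample, put
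$$Q_{ij}(H)=(\hat u_iX_i-Y_i)(\hat u_jX_j-Y_j).$$
This uses $O(L^2)$ samples.

## B Proofs of the Main Results

Lemmas B.1–B.4 serve the lower bounds, and Lemmas B.5–B.7 serve the upper bounds. Throughout, $\mathcal I=[1-\varepsilon,1+\varepsilon]$ for a small constant $\varepsilon>0$.

**Lemma B.1.** Let $\varphi$ be the standard normal density on $\mathbb R^\ell$, with $\ell\le3$. There are smooth, compactly supported functions $h_{ab}$ such that, for $\Sigma$ near $I$,
$$f_\Sigma=\varphi\cdot\Big(1+\sum_{a\le b}(\Sigma-I)_{ab}h_{ab}\Big)$$
is a centered density with covariance $\Sigma$, and $0.9\le f_\Sigma/\varphi\le1.1$. If $X\sim f_\Sigma$, then $T=\Sigma^{-1/2}X$ satisfies (A1) with $r=\ell$.

*Proof.* Let $\chi\ge0$ be a nonzero even smooth bump function. The monomials $1$ and $x_ax_b$ are linearly independent in $L^2(\chi\varphi)$, so their span contains a dual basis. Let $h_{ab}$ be $\chi$ times the element dual to $x_ax_b$. Duality gives the mass and the second moments, and evenness gives the mean. The bounds on $f_\Sigma/\varphi$ hold because the $h_{ab}$ are bounded. Finally, for $\Sigma$ near $I$,
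$$\mathbb Ee^{T_i^2/4}\le1.1\big(1-(\Sigma^{-1})_{ii}/2\big)^{-1/2}\le2.\qquad\square$$

**Lemma B.2.** Let $\pi$ be a probability measure, and let $\mu,\tilde\mu$ be vector-valued functions with first coordinate $1$. Suppose that $|\mu|\le U$, that $\int\mu\mu^\top d\pi\succeq U^{-2}I$, and that $|\tilde\mu-\mu|\le U^{-3}/2$. Then some probability measure $\tilde\pi\ll\pi$ satisfies $\int\tilde\mu\,d\tilde\pi=\int\mu\,d\pi$.

*Proof.* The matrix $\int\tilde\mu\mu^\top d\pi$ has least singular value at least $U^{-2}/2$. So the equation
$$\Big(\int\tilde\mu\mu^\top d\pi\Big)w=\int(\mu-\tilde\mu)\,d\pi$$
has a solution with $|w|\le1/U$. The measure $d\tilde\pi=(1+\mu^\top w)\,d\pi$ is nonnegative and has the required moments. The first coordinate shows that its mass is one. $\square$

**Lemma B.3.** Fix $\beta\ne0$, and let the diagonal of an invertible matrix $A$ range over a nonempty open set.

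- (i) If $A=\begin{pmatrix}u&-\beta\\-\beta&v\end{pmatrix}$, no nonzero polynomial of degree at most $5$ on symmetric matrices vanishes at every $A^{-2}$.
- (ii) If $A=\begin{pmatrix}u&-\beta&0\\-\beta&v&-\beta\\0&-\beta&w\end{pmatrix}$, the same holds for degree at most $2$.

*Proof.* Let $P$ vanish at every $A^{-2}$. Since $P(A^{-2})$ is rational in the diagonal, it vanishes for all complex diagonals with $\det A\ne0$.

(i) Let $\Sigma=\begin{pmatrix}x&z\\z&y\end{pmatrix}$. Take nonzero $\kappa,\tau$ with $\kappa^2=\det\Sigma$ and $\tau^2=x+y+2\kappa$. By the Cayley–Hamilton theorem, $G=(\Sigma+\kappa I)/\tau$ satisfies
$$G^2=\Sigma,\qquad\det G=\kappa,\qquad(G^{-1})_{12}=-z/(\kappa\tau). \tag{6}$$
Now fix $x,y$ with $xy\neq0$, $x\ne y$ and $(1+\beta^2(x+y))^3\ne27\beta^4xy$. The cubic
$$\beta^2\kappa^2(x+y+2\kappa)+\kappa^2=xy$$
has three distinct nonzero roots. No two are opposite, since subtracting their equations would give $4\beta^2\kappa^3=0$. None has $x+y+2\kappa=0$, since that would force $x=y$.

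Each root gives two values $z=\pm\beta\kappa\sqrt{x+y+2\kappa}$, and these satisfy $z^2=xy-\kappa^2$. The six values are therefore distinct. By (6), each is a zero of $P(x,y,\cdot)$. So $P(x,y,\cdot)=0$ for a dense set of $(x,y)$, and $P=0$.

(ii) Split $P=P_2+P_1+P_0$ into homogeneous parts, and let $\tilde A$ be the adjugate of $A$. For all diagonals,
$$P_2(\tilde A^2)+P_1(\tilde A^2)(\det A)^2+P_0(\det A)^4=0.$$
Given $y\in\mathbb R^3$ with nonzero coordinates, choose the diagonal so that $Ay=0$. Then $A$ has rank two, and $\tilde A^2$ is a nonzero multiple of $yy^\top$. Hence $P_2(yy^\top)=0$.

The map $P_2\mapsto P_2(yy^\top)$ sends a space of dimension $21$ onto the $15$-dimensional space of quartic forms. Its kernel is therefore spanned by the six cofactors of $\Sigma$. At $\Sigma=A^{-2}$, these cofactors are the entries of $A^2/(\det A)^2$.

Thus $P$ gives a linear relation among the entries of $A^2$, the entries of $\tilde A^2$, and $(\det A)^2$. Up to nonzero factors, their leading forms are, respectively,
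$$u^2,\ v^2,\ w^2,\ u+v,\ v+w,\ 1;$$
$$v^2w^2,\ u^2w^2,\ u^2v^2,\ w^2(u+v),\ u^2(v+w),\ uv+uw+vw;\qquad u^2v^2w^2.$$
These thirteen forms are linearly independent, so $P=0$. $\square$

**Lemma B.4.** Let $Z=st(s+t)$. Each of the following vectors satisfies the first two hypotheses of Lemma B.2 with $U=e^{CN}$:

- (i) $\mu=(s^{2i}t^{2j}Z^l)_{0\le i,j\le N,\ 0\le l\le3}$, with $\pi$ uniform on $\mathcal I^2$;
- (ii) $\mu=(s^i)_{0\le i\le2N+1}$, with $\pi$ uniform on $\mathcal I$.

*Proof.* The bound on $|\mu|$ is clear. For (i), let $P=\sum_{l\le3}P_l(s^2,t^2)Z^l$ be a linear combination of the coordinates. It has degree at most $2N+6$ in each variable. The orthonormal Legendre polynomials of $\mathcal I$ up to this degree are bounded by $e^{CN}$ on the complex disc of radius $2$, by their three-term recurrence. Expanding in them gives
$$\max_{|s|,|t|\le2}|P|\le e^{CN}\|P\|_{L^2(\pi)}.$$

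Take $|s|=1$ and $|t|=2$. Changing the signs of $s$ and $t$ leaves each $P_l(s^2,t^2)$ fixed and moves $Z$ through the values $\pm s^2t\pm st^2$. These four values have modulus at most $6$ and are at least $4$ apart. Lagrange interpolation gives $|P_l(s^2,t^2)|\le e^{CN}\|P\|_{L^2(\pi)}$. Cauchy's estimate gives the same bound for every coefficient of $P_l$. This is the required lower bound on the Gram matrix.

For (ii), the Legendre expansion and Cauchy's estimate suffice. $\square$

**Lemma B.5.** For $J,H\in\mathcal J$,
$$\Lambda(J,H)^2+\Lambda(H,J)^2\ge\tfrac12\|J-H\|_{2\alpha}^{2\alpha}.$$

*Proof.* Let $p=2\alpha$. The matrix $M$ is symmetric and nonnegative, with row sums at most $8\omega\rho\le1$. Hence $\|B\|_p\le8\omega\rho\|\Delta\|_p$ and $\sum_{ij}(B_{ii}M_{ij})^p\le\|B\|_p^p$. It follows that $\|\Gamma\|_p\le32\omega\rho\|\Delta\|_p$.

The pairs with $\Gamma_{ij}>64\omega\rho|\Delta_{ij}|$ therefore contribute at most $2^{-p}\|\Delta\|_p^p$. Since $\Gamma$ is unchanged when $J$ and $H$ are swapped, every other pair with $\Delta_{ij}\ne0$ lies in $\mathcal G(J,H)$ or $\mathcal G(H,J)$. $\square$

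**Lemma B.6.** There are $\rho_0,c_0>0$, depending only on $\omega$, with the following property. Let $\rho\le\rho_0$ and $J,H\in\mathcal J$, and let the data follow $(W,J)$ with $W$ as in (A2). At every site, $b_0,\zeta\in[1/(2\omega^2),2\omega^2]$ and $|b_1|\le1/2$. For $(i,j)\in\mathcal G(J,H)$ and $\delta=J_{ij}-H_{ij}$,
$$R_{ij}(H)\ge c_0\delta^4,\qquad\mathbb EV_iV_j\ge c_0\delta,\qquad\mathbb E(u_iX_i-Y_i)(u_jX_j-Y_j)\ge c_0\delta .$$

*Proof.* All constants in this proof depend only on $\omega$. Let $g=\operatorname{diag}(W)^{-1}$, $s=g_{ii}$ and $t=g_{jj}$. The series $G=\sum_{l\ge0}(gJ)^lg$ gives
$$0\le G-g\le\omega M,\qquad0\le\Sigma-g^2\le\omega^2M.$$
Also $(I+M)|\Delta|\le M$, so $|\Delta\Sigma\Delta|\le\omega^2B$.

*Diagonal terms.* By (2) and $\Delta_{ii}=0$,
$$b_0=s^2+O(\rho),\qquad\mathbb EX_iV_i=s+O(\rho),\qquad\mathbb EV_i^2-1=O(B_{ii})=O(\rho).$$
The discriminant of (4) is $4\zeta$, so $\zeta=s^2+O(\rho)$. Also $b_1=(\Sigma H)_{ii}=O(\rho)$. This proves the first claim. The roots of (4) satisfy
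$$w_+=O(B_{ii}),\qquad w_-=-2/s+O(\rho).$$

*Off-diagonal terms.* Since $G\ge0$ and $a_0=\sum_lG_{il}G_{lj}$,
$$G_{ij}\ge st\,J_{ij}\ge st\,\delta,\qquad a_0\ge(s+t)G_{ij}. \tag{7}$$
In particular, $\delta$ and $G_{ij}$ are $O(a_0)$. Put $\gamma=G_{ij}+\delta t^2$. By (7),
$$0\le\gamma\le G_{ij}(1+t/s)\le a_0/s.$$
Because $\Gamma_{ij}=O(\rho\delta)$ and $a_0\le\omega^2M_{ij}$, equation (2) gives
$$\gamma_1=\gamma+O(\rho\delta),\qquad\gamma_1-\gamma_2=\delta(t^2-s^2)+O(\rho\delta),$$
$$\nu=\delta(s+t)+O(\rho\delta),\qquad a_0w_+=O(\rho\delta).$$

*The two factors in (3).* We have
$$F(0)=\gamma_1(\gamma_1-\gamma_2)+a_0\nu=\delta(s+t)\big[a_0+\gamma(t-s)\big]+O(\rho a_0\delta).$$
Since $0\le\gamma\le a_0/s$, the bracket is at least $a_0\min(1,t/s)$. For small $\rho$, both $F(0)$ and $F(w_+)=F(0)+O(\rho a_0\delta)$ are therefore at least $ca_0\delta$. Next,
$$F(w_-)=\frac{4a_0}{s}\Big(\frac{a_0}s-\gamma\Big)+F(0)+O(\rho a_0^2).$$
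The first term is nonnegative. It is also at least $ca_0^2-Ca_0\delta$, because $\gamma\le a_0/(s+t)+\delta t^2$. A small fixed fraction of it, added to $F(0)$, is thus at least a constant times $a_0^2$. So $F(w_-)\ge ca_0^2$ for small $\rho$. By (3) and (7),
$$R_{ij}(H)\ge ca_0^3\delta\ge c_0\delta^4.$$

*The remaining bounds.* The expansion of $\nu$ gives the second inequality. Let $w_+'$ be the larger root of (4) at site $j$. The third expectation equals
$$\nu+w_+\gamma_2+w_+'\gamma_1+a_0w_+w_+'.$$
This is $\nu+O(\rho\delta)$, since $\gamma_1,\gamma_2=O(a_0)$ and $a_0w_+,a_0w'_+=O(\rho\delta)$. $\square$

**Lemma B.7.** Assume (A1–A3), and let $\lambda=\sigma\sqrt{6\log m}$. Each kernel is a function of the vector $z$ of values $X_i,Y_i,X_j,Y_j$ in $N_0\le C\log^2m$ samples. It has the following properties.

- (i) If the true coupling is $H$, then $|\mathbb EQ_{ij}(H)|\le C/m$.
- (ii) If the true coupling is $J$ and $(i,j)\in\mathcal G(J,H)$, then $\mathbb EQ_{ij}(H)\ge c_0|\Delta_{ij}|^\alpha-C/m$.
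- (iii) $|Q_{ij}|\le C(1+\|z\|_\infty)^{12}$. On $\|z\|_\infty\le2\omega\lambda$, the kernel is Lipschitz in each coordinate with constant $C\lambda^{11}/\sqrt{N_0}$.

*Proof.* The sextic kernel and the kernel for known $W$ are polynomials of degree at most $12$ with bounded coefficients. For them, the claims follow from Appendix A.1 and Lemma B.6.

Consider the third kernel. The rows of $G$ sum to at most $2\omega$, so $X_i$ and $Y_i$ have bounded subgaussian norms. By Bernstein's inequality and Lemma B.6, a given round is clipped with probability at most $Cm^{-4}$ when $C_1$ is large. By Cauchy–Schwarz, clipping causes bias $O(m^{-2})$.

The $l$th term of (5), and its estimate, are at most $C(1-\omega_1^{-2})^l$ in modulus. Hence $\hat u_i$ is bounded and has bias $O(m^{-2})$. Independence of the rounds and Lemma B.6 give (ii). They also give (i), since $u_i=W_i$ when $H$ is true.

The same geometric decay makes $\hat u_i$ Lipschitz in each clipped estimate, with constant $C$. Those estimates are Lipschitz in each coordinate of $z$, with constant $C\lambda^3$. The kernel therefore has constant $C\lambda^5\le C\lambda^{11}/\sqrt{N_0}$. $\square$

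**Reduction to one block.** For the lower bounds, set all factors except $\Psi_k^{\rm off}$ to zero. Let its graph consist of
$$q'=\min(q_k,\lfloor m_k/2\rfloor)\ge q_k/(2d)$$
disjoint edges. Each edge produces $n_k$ diagonal blocks of $A$, of size $2\times2$. Give the blocks independent sources. Give the remaining sites $W_i=1$ and independent Gaussian sources.

Let each edge have coupling $\beta_0$ or $\beta_1$. If it has $\beta_h$, draw the parameters of its $n_k$ blocks independently from a prior $\pi_h$. Let $\mathbb P_h$ be the resulting mixture law of the $N$ samples of one block. Suppose that
$$\chi^2(\mathbb P_1\|\mathbb P_0)\le1/(2n_k). \tag{8}$$
Kullback–Leibler divergence is additive and at most $\chi^2$. By Pinsker's inequality, the two $n_k$-fold products are within $1/2$ in total variation.

Now choose the $q'$ couplings by independent fair coins. Data from different edges are independent, so any guess of a given coin errs with probability at least $1/4$. This is Assouad's argument, and it gives
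$$\mathcal R_{k,p}\ge cq_k|\beta_1-\beta_0|^p. \tag{9}$$

**Proof of Theorem 3.1.** (a) Fix a small $\beta_0>0$. Let $\pi_0$ be uniform on diagonals in $\mathcal I^2$, and let each block have law $f_{A^{-2}}$. By Lemma B.1, conditions (A1–A3) hold.

Let $\mu$ list the monomials of degree at most $5$ in the entries of $A^{-2}$ at coupling $\beta_0$. Let $\tilde\mu$ list them at coupling $\beta_1$. The Gram matrix of $\mu$ is positive definite by Lemma B.3(i), and $\tilde\mu\to\mu$ uniformly as $\beta_1\to\beta_0$. So for some constant $\beta_1>\beta_0$, Lemma B.2 gives a prior $\pi_1$ with matching moments.

The density $f_\Sigma^{\otimes N}$ is a polynomial of degree at most $N\le5$ in $\Sigma$. Hence $\mathbb P_0=\mathbb P_1$, and (9) applies.

(b) Use one block of three vertices. Let $\mu$ list the monomials of degree at most $2$ in $A^{-2}$ for the path of Lemma B.3(ii), with small $\beta>0$ and diagonal uniform on $\mathcal I^3$. Let $\tilde\mu$ list them after the edge $\{1,3\}$ is added with a small positive coupling. Lemma B.2 again makes the two mixtures equal. A path and a triangle then give the same law for the entire data set. $\square$

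**Proof of Theorem 3.2.** Write $n=n_k$. Let $\theta=e^{-C_2N}$, where $C_2$ is chosen large compared with the constants $C$ below.

(a) Put $\beta_0=\theta n^{-1/8}$ and $\beta_1=(1+\theta)\beta_0$. Parametrize a block by $(s,t)\in\mathcal I^2$, with
$$\Sigma=\begin{pmatrix}s^2&z\\z&t^2\end{pmatrix},\qquad A=\Sigma^{-1/2},\qquad X\sim f_\Sigma.$$
By (6), its coupling is $z/(\kappa\tau)$, with the positive square roots. This is an odd analytic function of $z$, with derivative $1/Z$ at zero. So coupling $\beta$ corresponds to
$$z=z_\beta(s,t)=\beta Z+O(\beta^3),$$
uniformly on $\mathcal I^2$.

Take $\mu$ and $\pi$ from Lemma B.4(i). For $h=0,1$, let
$$\tilde\mu_h=\big(s^{2i}t^{2j}(z_{\beta_h}/\beta_0)^l\big)_{i,j\le N,\ l\le3}.$$
Then $|\tilde\mu_h-\mu|\le e^{CN}\theta$, so Lemma B.2 applies. It gives priors $\pi_0,\pi_1$ under which $s^{2i}t^{2j}z^l$ has the same mean for all $i,j\le N$ and $l\le3$.

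The ratio $f_\Sigma^{\otimes N}/\varphi^{\otimes N}$ is a product of $N$ factors of the form
$$1+(s^2-1)h_{11}+(t^2-1)h_{22}+zh_{12}.$$
Its terms of degree at most $3$ in $z$ have equal means under the two priors. The other terms total at most $e^{CN}\beta_0^4$, uniformly in the data. Both mixtures are at least $0.9^N\varphi^{\otimes N}$. Therefore
$$\chi^2(\mathbb P_1\|\mathbb P_0)\le e^{CN}\beta_0^8=e^{CN}\theta^8/n\le1/(2n).$$
Now (9) applies with $\beta_1-\beta_0=\theta^2n^{-1/8}$.

(b) Put $\beta_0=\theta n^{-1/4}$ and $\beta_1=(1+\theta)\beta_0$. For $s\in\mathcal I$, let $sT_1$ and $sT_2$ be independent with the one-dimensional density $f_{s^2}$. Let
$$X=GT,\qquad G=s\begin{pmatrix}1&\xi\\\xi&1\end{pmatrix}.$$
The source satisfies (A1) with $r=1$. The coupling is $\beta=\xi/(s(1-\xi^2))$, so $\xi=\beta s+O(\beta^3)$.

Let $f(\xi,s^2;x)$ be the density of the $N$ samples at $x\in\mathbb R^{2N}$. For fixed $\xi$ and $x$, it is a polynomial of degree at most $2N$ in $s^2$. For $|\xi|\le0.04$, the change of variables formula and Lemma B.1 give
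$$f\ge e^{-CN}e^{-0.55|x|^2},\qquad|\partial_\xi f|+|\partial_\xi^2f|\le e^{CN}(1+|x|)^4e^{-0.45|x|^2}.$$
Consequently
$$f=f(0,s^2;x)+\beta s\,\partial_\xi f(0,s^2;x)+O\big(e^{CN}\beta^2(1+|x|)^4e^{-0.45|x|^2}\big).$$

Take $\mu$ and $\pi_0=\pi$ from Lemma B.4(ii), with $2N$ in place of $N$. Obtain $\tilde\mu$ by multiplying the odd powers by $1+\theta$. Lemma B.2 gives a prior $\pi_1$ such that the means of $s^{2i}$ and $\beta s^{2i+1}$ agree under the two hypotheses, for all $i\le2N$. The first two terms of the expansion then cancel, and
$$\chi^2(\mathbb P_1\|\mathbb P_0)\le e^{CN}\beta_0^4\int_{\mathbb R^{2N}}(1+|x|)^8e^{-0.35|x|^2}dx\le e^{CN}\theta^4/n.$$
So (8) holds, and (9) gives the claim.

(c) Let the graph of $\Psi_1^{\rm off}$ be a perfect matching whose edges share one coupling, $\beta_0$ or $\beta_1$. Use the blocks of (b), with one value of $s$ for all $m_1/2$ blocks of a fiber. Each block has equal diagonal entries. So $\mathcal W_{i_1i_2}$ depends only on $i_2$, and $\mathcal W$ is additive.

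A fiber now supplies $Nm_1/2$ conditionally independent samples of one block. Apply (b) with that sample size and $n=m_2$. The two data laws are within $1/2$ in total variation, and their couplings differ by at least $e^{-CNm_1}m_2^{-1/4}$. Testing between them gives the bound. $\square$

**Proof of Theorem 3.3.** Round the entries of the true $J$ down to obtain $J^\circ\in\mathcal N$. Let $G^\circ=(\operatorname{diag}(W)-J^\circ)^{-1}$. Write $\mathbb E^\circ$ for expectation when the data are $G^\circ T$. Let $\bar T$ be $T$ clipped entrywise to $[-\lambda,\lambda]$. By (A1), the probability that any entry of the $N_0$ sources is clipped is at most $2N_0m^{-5}\le Cm^{-4}$.

*Concentration.* Fix $J',H\in\mathcal N$, and write $S(J',H)=\sum\theta_{ij}Q_{ij}(H)$. Here $\theta\ge0$ and $\|\theta\|_2\le1$, and $\theta$ has at most $d$ nonzero entries in each row and column. Thus $\sum\theta_{ij}\le\sqrt{dm}$. The vector $v_i=\sum_j(\theta_{ij}+\theta_{ji})$ satisfies $|v|^2\le4d$.

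Let $\bar S$ be the same statistic computed from $G^\circ\bar T$. Its kernel arguments lie in the cube of Lemma B.7(iii). The matrix $\Pi=(I+H)G^\circ$ is nonnegative, with operator norm at most $4\omega$. Changing entry $h$ of one clipped source changes $\bar S$ by at most
$$C\lambda^{12}N_0^{-1/2}(\Pi^\top v)_h.$$
Regard $\bar S$ as a function of the independent elements in (A1), over all $N_0$ samples. By Cauchy–Schwarz, its squared bounded differences sum to at most
$$Cr^2\lambda^{24}|\Pi^\top v|^2\le C\lambda^{24}.$$
McDiarmid's (1989) inequality then gives
$$\mathbb P(|\bar S-\mathbb E\bar S|>\eta)\le2\exp(-c\eta^2/\lambda^{24}).$$
We have $\log|\mathcal N|\le Cq\log m$. Take $\eta^2=C_3q\log^{13}m$ with $C_3$ large. With probability at least $1-1/m$, the deviation is at most $\eta$ for all pairs in $\mathcal N$.

*Removing the clipping and rounding.* By Lemma B.7(iii) and Cauchy–Schwarz, clipping changes the mean of a kernel by at most $C(\lambda^{12}+\sqrt{N_0})m^{-2}$. Hence $|\mathbb E\bar S-\mathbb E^\circ S|\le C$.

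If nothing is clipped, then $\|GT-G^\circ T\|_\infty\le C\lambda m^{-3}$ in every sample. The Lipschitz bound then gives $|S-\bar S|\le C$. So, with probability at least $1-C/m$,
$$|S(J',H)-\mathbb E^\circ S(J',H)|\le\eta+C\qquad\text{for all }J',H\in\mathcal N. \tag{10}$$

*The error bound.* By Lemma B.7(i) and (ii), for every $H\in\mathcal N$,
$$\mathbb E^\circ S(H,J^\circ)\le C,\qquad\mathbb E^\circ S(J^\circ,H)\ge c_0\Lambda(J^\circ,H)-C.$$
On the event (10), it follows that $\Phi(\hat J)\le\Phi(J^\circ)\le2\eta$.

The definition of $\Phi$ gives $c_0\Lambda(J',H)\le\Phi(J')+\Phi(H)$ for all $J',H\in\mathcal N$. Apply this to $J^\circ$ and $\hat J$ in both orders. By Lemma B.5,
$$\|\hat J-J^\circ\|_{2\alpha}^{2\alpha}\le64\eta^2/c_0^2.$$
Also $\|J-J^\circ\|_{2\alpha}\le C$. Outside the event (10), the loss is at most $2m$. Therefore
$$\mathbb E\|\hat J-J\|_{2\alpha}^{2\alpha}\le Cq\log^{13}m.$$
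The Kronecker summands of $\hat J-J$ have disjoint supports, so
$$\|\hat J-J\|_p^p=\sum_kn_k\|\hat\Psi_k^{\rm off}-\Psi_k^{\rm off}\|_p^p.$$
Taking $\alpha=4$ proves (a), and taking $\alpha=1$ proves (b). $\square$

**Proof of Corollary 3.4.** Here $q=Kq_k$ and $\log m\asymp\log n$. The first row follows from Theorem 3.1(a) and the zero estimator. The last two rows follow from Theorem 3.3(b).

For the second row, the error matrix has at most $4q_k$ nonzero entries. Hölder's inequality, Jensen's inequality and Theorem 3.3(a) give
$$\mathcal R_{k,2}\le(4q_k)^{3/4}\big(Cq\log^{13}m/n\big)^{1/4}\le Cq_kn^{-1/4}\log^{13/4}m.$$
Theorem 3.2(a) gives $\mathcal R_{k,2}\ge e^{-CN}q_kn^{-1/4}$, and $e^{-CN}=n^{-o(1)}$ when $N=o(\log n)$. $\square$
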